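# Treatment Switching in Open-Label Trials Identifies the Treatment Effect up to Two Curves, without Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open-label trial, patients may switch treatment for reasons related to prognosis, and knowing the assignment may itself affect the outcome. Ying (2022) handles both problems with a structural cumulative survival model and a no-interaction assumption. His estimating equations separate the effects of treatment and assignment through a difference between arms in the variance of treatment. We ask how many effect curves are compatible with the data when nothing is assumed about that variance. If patients switch at most once, in continuous time, the answer is at most two among all continuous curves. No relevance or rank condition is needed. The bound is attained, and the two curves can have opposite signs. For analytic models we show that the only cause of ambiguity is an observable symmetry between the arms. We construct a confidence set that shrinks to at most two curves, uniformly over a nonparametric class. For a constant effect it does so at the rate $n^{-1/4}$, which no pair of estimators can improve.

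## 1 Introduction

When patients in a randomized trial switch treatment, the comparison of the arms no longer measures the effect of the treatment received. Instrumental variable (IV) methods recover that effect without assuming that switching is unconfounded (Robins and Tsiatis, 1991; Ying and Tchetgen Tchetgen, 2023; Michiels et al., 2023). They require that assignment affect the outcome only through treatment. This exclusion restriction is doubtful when the trial is not blinded.

One substitute for the exclusion restriction is to assume that the instrument and the unmeasured confounders do not interact in the mean of treatment (Lewbel, 2012; Tchetgen Tchetgen et al., 2021). This approach also requires heteroscedasticity: the variance of treatment must depend on the instrument. Without it, every value of the effect solves the moment equation of the linear model. The recent method of Bu et al. (2025) for censored outcomes keeps this requirement. Bu et al. (2026) replace it by interactions among several instruments, which a two-arm trial does not have.

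Ying (2022) brought the no-interaction approach to treatment switching, under a structural cumulative survival model (SCSM). He noted that his design matrix can be singular. He therefore assumed that the truth is the continuous solution of smallest norm, and left the validity of that assumption open. Singularity is a practical concern in the OPTIONS trial that he analyzed. There, 8 of 180 patients in one arm and 9 of 177 in the other switched before the safety outcome. Arms with equal switching probabilities have equal treatment variances.

In this paper we ask what the model identifies when no such difference between the arms is assumed. The unknown is a whole curve, so one might expect an infinite-dimensional set of solutions. We show that there are never more than two. The effect is even point identified when switching is completely random and equally frequent in both arms, although the design matrix is then singular at every time. The reason is that a wrong effect curve reweights the switching times of the two arms in opposite directions. The first-order errors may cancel, but the second-order errors need not.

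Several related phenomena are known for finite-dimensional parameters. Multiplicative IV equations can have multiple roots (Burgess et al., 2014). Failure of a rank condition can produce sign ambiguity and $n^{-1/4}$ rates (Sargan, 1983; Rotnitzky et al., 2000). Our confidence set inverts a moment criterion, as in Stock and Wright (2000). Reporting a short list of estimates follows the idea of list-decodable learning (Charikar et al., 2017). To our knowledge, the global bound on the number of effect curves is new.

Section 2 gives the model and assumptions. Section 3 states the identification results, and Section 4 treats estimation. All proofs are in the appendix.

## 2 Preliminaries

Define

- $Z\in\{0,1\}$, the randomized assignment;
- $W\in(0,\infty]$, the potential switching time, and the treatment $D(t)$, equal to $Z$ for $t<W$ and to $1-Z$ for $t\ge W$;
- $T>0$, the event time, and $T_0$, the event time under assignment to control and no treatment;
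- $C$, the censoring time, $X=T\wedge C$, and $Y(t)=\mathbb 1(X>t)$. Treatment is observed up to time $X$.

Follow-up ends at $\tau<\infty$. A *curve* is a continuous function on $[0,\tau]$ that vanishes at zero. The SCSM states that, for two curves $B_D$ and $B_Z$,

$$
\mathbb P(T>t\mid Z,W)=\exp\Big\{-\int_0^tD(s)\,dB_D(s)-ZB_Z(t)\Big\}\,\mathbb P(T_0>t\mid Z,W). \tag{1}
$$

The integral is $B_D(W\wedge t)$ if $Z=1$ and $B_D(t)-B_D(W\wedge t)$ if $Z=0$. The curve $B_D$ is the effect of treatment, and $B_Z$ is the direct effect of assignment.

Model (1) is a continuous-time version of Ying's model, stated conditionally on the potential switching time. It holds whenever treatment and assignment add $D(t)\,dB_D(t)+Z\,dB_Z(t)$ to the hazard given $W$ and a latent confounder. This is the design of his simulations. As in those simulations, $W$ is defined even when it exceeds $T$.

**Assumption 1 (IV independence).** $Z\perp T_0$ and $0<\mathbb P(Z=1)<1$.

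**Assumption 2 (No interaction).** $\mathbb E\{D(t)\mid Z,T_0\}=\alpha_1(t;Z)+\alpha_2(t;T_0)$ for all $t\le\tau$.

**Assumption 3 (Independent censoring).** $C\perp(T,W,Z)$ and $\mathbb P(C>\tau)>0$.

These correspond to Ying's Assumptions 2–4. We do not use his relevance assumption or his assumption on the solution. Under Assumption 3, the observed law determines the functions $p_z$ and $q_z$ defined for $0\le s\le t\le\tau$ by

$$
p_z(t)=\mathbb P(W>t,\,T>t\mid Z=z),\qquad \int_0^sq_z(u,t)\,du=\mathbb P(W\le s,\,T>t\mid Z=z).
$$

**Assumption 4 (Switching throughout follow-up).** The functions $p_z>0$ and $q_z\ge0$ are continuous, and $q_0+q_1>0$.

This assumption does not compare the arms. They may switch identically, or one of them not at all. Some such condition is necessary: if nobody switches during an initial interval, then $D=Z$ there and only $B_D+B_Z$ can be learned on it.

## 3 Identification

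For a candidate curve $B$, put

$$
m_z(t)=p_z(t)e^{(2z-1)B(t)}+\int_0^tq_z(s,t)e^{(2z-1)B(s)}ds,\qquad f_z(s,t)=\frac{q_z(s,t)e^{(2z-1)B(s)}}{m_z(t)},
$$

and $F_z(t)=\int_0^tf_z(s,t)\,ds$. When $B=B_D$, the function $f_z(\cdot,t)$ is the density of $W$ on $[0,t]$ given $Z=z$ and $T_0>t$.

**Proposition 1.** *Under model (1) and Assumptions 1–4, the curve $B=B_D$ satisfies*

$$
f_0(s,t)+f_1(s,t)=f_0(s,s)+f_1(s,s)\qquad\text{for all }0\le s\le t\le\tau. \tag{2}
$$

*Moreover, $B_Z=B_D+\log(m_0/m_1)$.*

We call any curve satisfying (2) a *solution*. Each solution determines one candidate for $B_Z$. Ying's equations pair the treatment at time $t$ with events at time $t$. Equation (2) also pairs it with later events, which requires no further assumption.

Call $t\in[0,\tau]$ *critical* for a solution if

$$
f_0(s,t)\{1-F_0(t)\}=f_1(s,t)\{1-F_1(t)\}\qquad\text{for all }s\in[0,t]. \tag{3}
$$

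For $B_D$ and $t>0$, this says that $\operatorname{cov}\{D(s),D(t)\mid Z,T_0>t\}$ is the same in both arms for every $s\le t$. Equal variances at time $t$ is only the case $s=t$. Time zero is critical when the arms have the same initial switching intensity.

**Theorem 1.** *Let $p_z,q_z$ be any functions with the properties in Assumption 4.*

*(a) Equation (2) has at most two solutions.*

*(b) If $t$ is critical for one solution, then all solutions agree on $[0,t]$.*

*(c) If there are two solutions, the largest initial interval on which they agree ends at the last critical time of each.*

So at most two pairs $(B_D,B_Z)$ are compatible with the observed law. The pair is unique in two opposite situations.

The first is when $B_D$ has no critical time. This allows the treatment variances of the two arms to cross any number of times.

The second is when $\tau$ is critical. For example, suppose $W\perp(Z,T_0)$. Then every time is critical, and the variances are equal throughout. Nevertheless the effect is identified, and $f_0=f_1$ gives

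$$
B_D(s)=\frac12\log\frac{q_0(s,\tau)\,q_1(0,\tau)}{q_1(s,\tau)\,q_0(0,\tau)}.
$$

The analyst does not need to know that $W\perp(Z,T_0)$. No other effect curve in the full model fits this law.

We next describe when a second solution occurs. Call the observed law *mirror symmetric* if there are a curve $R$ and a positive function $\chi$ such that

$$
q_0(s,t)=\chi(t)e^{R(s)}q_1(s,t),\qquad p_0(t)=\chi(t)e^{R(t)}p_1(t). \tag{4}
$$

In words, among patients at risk at $t$, the log odds of belonging to the control arm is $R(W\wedge t)$ plus a function of $t$. In particular, the switching intensities $q_z(t,t)/p_z(t)$ of the two arms coincide at all times.

**Theorem 2.** *(a) Under Assumption 4, if the law is mirror symmetric and $B$ is a solution, then the set of solutions is $\{B,R-B\}$.*

*(b) Conversely, suppose that Assumption 4 holds and that $p_z,q_z$ are real analytic on neighborhoods of their domains. If $B\ne\tilde B$ are solutions that are analytic in the same sense, then the law is mirror symmetric with $R=B+\tilde B$.*

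*(c) For any two Lipschitz curves $B^+$ and $B^-$, there are two models satisfying (1) and Assumptions 1–4 that have the same observed law and have treatment effects $B^+$ and $B^-$.*

Part (c) shows that the bound in Theorem 1 is sharp. It also shows that no rule for choosing between solutions, including the smallest norm, is correct throughout the model. When $B^-=-B^+$, the construction gives both arms the same joint law of $(W,T)$, and treatment may be either harmful or beneficial.

Part (b) gives a simple criterion for analytic laws and curves, which include constant effects. The effect is unique as soon as the observed switching intensities differ at a single time. We do not claim this converse without analyticity.

## 4 Estimation

Suppose we observe $n$ independent patients, and write $\mathbb E_n$ for the empirical mean. Fix $L,c>0$, and let $\mathbb B$ be the set of $L$-Lipschitz curves. With $0/0=0$, define for $s\le t$

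$$
\hat A_B(s,t)=\sum_{z=0}^1\frac{\mathbb E_n\{\mathbb 1(Z=z,W\le s)\,Y(t)\,e^{(2z-1)B(W\wedge t)}\}}{\mathbb E_n\{\mathbb 1(Z=z)\,Y(t)\,e^{(2z-1)B(W\wedge t)}\}}.
$$

This uses only observed data. Put

$$
\hat Q(B)=\sup_{s\le t\le\tau}|\hat A_B(s,t)-\hat A_B(s,s)|,\qquad \mathcal C_n=\{B\in\mathbb B:\hat Q(B)\le K/\sqrt n\}.
$$

Let $\hat B_1$ minimize $\hat Q$ over $\mathbb B$. Let $\hat B_2$ be a point of $\mathcal C_n$ farthest from $\hat B_1$ in supremum norm, with $\hat B_2=\hat B_1$ if $\mathcal C_n$ is empty.

Let $\mathcal P$ be the class of models satisfying (1) and Assumptions 1–4 in which

- $B_D\in\mathbb B$;
- $p_z$ and $q_z$ are $L$-Lipschitz and bounded by $L$;
- $p_z$, $q_0+q_1$, $\mathbb P(Z=z)$ and $\mathbb P(C>\tau)$ are at least $c$.

**Theorem 3.** *(a) For each $\alpha\in(0,1)$ there are a constant $K$ and a sequence $\rho_n\to0$, depending only on $(\alpha,L,c,\tau)$, with the following property. For every $n$ and every model in $\mathcal P$, with probability at least $1-\alpha$,*

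$$
B_D\in\mathcal C_n\qquad\text{and}\qquad\sup_{B\in\mathcal C_n}\min_{j=1,2}\|B-\hat B_j\|_\infty\le\rho_n .
$$

*(b) In the constant hazards difference model, where $\mathbb B$ is replaced by $\{t\mapsto\beta t:|\beta|\le L\}$, one can take $\rho_n=O(n^{-1/4})$.*

*(c) In that model, let $L\ge3$ and $c\le e^{-2\tau}/2$, and write $B_D(t)=\beta_Dt$. There is $b>0$ such that, for all large $n$ and any two estimators $\hat\beta_1,\hat\beta_2$,*

$$
\sup_{\mathcal P}\ \mathbb P\Big(\min_{j=1,2}|\hat\beta_j-\beta_D|\ge bn^{-1/4}\Big)\ge\frac14 .
$$

The class $\mathcal P$ places no lower bound on any difference between the arms. In linear IV models with arbitrarily weak instruments, a valid confidence set must be unbounded with positive probability (Dufour, 1997). Here the uncertainty that remains in large samples is at most a choice between two curves.

We have not determined the rate $\rho_n$ for general Lipschitz curves, and our results do not cover patients who switch more than once.

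## Appendix: Proofs

### A.1 Proof of Proposition 1

Take $B=B_D$. Model (1) gives

$$
\mathbb P(T_0>t\mid Z=0)=e^{B_D(t)}m_0(t),\qquad \mathbb P(T_0>t\mid Z=1)=e^{B_Z(t)}m_1(t).
$$

These are equal by Assumption 1, which gives the formula for $B_Z$. The same calculation on the event $\{W\le s\}$ gives $\mathbb P(W\le s\mid Z=z,T_0>t)=\int_0^sf_z(u,t)\,du$. Hence

$$
1-\int_0^s(f_0+f_1)(u,t)\,du=\mathbb E\{D(s)\mid Z=1,T_0>t\}-\mathbb E\{D(s)\mid Z=0,T_0>t\}.
$$

By Assumptions 1 and 2, the right side is $\alpha_1(s;1)-\alpha_1(s;0)$, which does not depend on $t$. Differentiating in $s$ and using continuity gives (2). ∎

### A.2 Comparison of two solutions

For a solution $B$, write

$$
a(s)=f_0(s,t)+f_1(s,t)>0,\qquad A(t)=\int_0^ta=F_0(t)+F_1(t)<2,
$$

$$
r=(m_0m_1)^{1/2},\qquad \ell=\tfrac12\log(m_1/m_0).
$$

Equation (2) becomes

$$
a(s)r(t)=q_0(s,t)e^{\ell(t)-B(s)}+q_1(s,t)e^{B(s)-\ell(t)},\qquad s\le t. \tag{5}
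$$

Let $E_t^z$ denote expectation under the probability measure on $[0,t]$ with density $f_z(\cdot,t)$ and an atom of mass $1-F_z(t)>0$ at $t$. If $t$ is critical, (3) shows that there is $\theta\in(0,1)$ with

$$
\begin{aligned}
f_0(\cdot,t)&=\theta a,& 1-F_0(t)&=(1-\theta)\{2-A(t)\},\\
f_1(\cdot,t)&=(1-\theta)a,& 1-F_1(t)&=\theta\{2-A(t)\}.
\end{aligned}\tag{6}
$$

Let $\tilde B\neq B$ be another solution, mark its quantities with a tilde, and put $H=\tilde B-B$. Then $\tilde m_z/m_z=E_t^ze^{(2z-1)H}$, so

$$
\tilde a(s)=\frac{f_0(s,t)e^{-H(s)}}{E_t^0e^{-H}}+\frac{f_1(s,t)e^{H(s)}}{E_t^1e^{H}},\qquad s\le t. \tag{7}
$$

The *separation time* $t_0<\tau$ is the largest $t$ such that $H=0$ on $[0,t]$. Put $\omega(t)=\max_{[0,t]}|H|$. A *record time* is a time $t>t_0$ with $|H(t)|=\omega(t)$. Record times accumulate at $t_0$.

**Lemma 1.** *The time $t_0$ is critical for both solutions. Let $\theta$ be as in (6) at $t_0$, and put $\delta=2\theta-1\in(-1,1)$ and $\lambda=1-A(t_0)/2>0$. As $t\downarrow t_0$,*

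$$
\log\frac{\tilde a}{a}=-\delta H+o(\omega),\qquad \tilde\ell-\ell=\lambda H+o(\omega),\qquad \log\frac{\tilde r}{r}=\lambda\delta H+o(\omega). \tag{8}
$$

*Moreover,*

$$
|\tilde\ell-\ell|\le\omega,\qquad \tilde\ell-\ell=\tfrac12(E_t^0+E_t^1)H+O(\omega^2). \tag{9}
$$

*Proof.* Both claims in (9) follow from $\tilde\ell-\ell=\frac12(\log E_t^1e^H-\log E_t^0e^{-H})$.

The interval $(t_0,t)$ has mass $O(t-t_0)$. So any continuous $g$ vanishing on $[0,t_0]$ satisfies

$$
E_t^zg=\{1-F_z(t_0)\}g(t)+o\big(\max\nolimits_{[0,t]}|g|\big). \tag{10}
$$

In particular,

$$
\log(\tilde m_z/m_z)=(2z-1)\{1-F_z(t_0)\}H(t)+o(\omega). \tag{11}
$$

For $s\le t_0$ we have $\tilde a(s)=a(s)$ and $H(s)=0$. Expanding (7) gives

$$
0=\big[f_0(s,t_0)\{1-F_0(t_0)\}-f_1(s,t_0)\{1-F_1(t_0)\}\big]H(t)+o(\omega).
$$

Along record times this proves (3) at $t_0$. The two solutions agree up to $t_0$, so it is critical for both.

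Expanding (7) at $s=t$ and using (3) gives the first formula in (8). The other two follow from (11), since $F_0(t_0)-F_1(t_0)=2\lambda\delta$ by (6). ∎

**Lemma 2.** *No time $t_1>t_0$ is critical for $B$.*

*Proof.* Suppose $t_1$ is critical, with constant $\vartheta$ in (6). By (7), for $s\le t_1$,

$$
\frac{\tilde a(s)}{a(s)}=b_-e^{-H(s)}+b_+e^{H(s)},\qquad b_-=\frac{\vartheta}{E^0_{t_1}e^{-H}},\quad b_+=\frac{1-\vartheta}{E^1_{t_1}e^{H}}.
$$

Setting $s=t_0$ gives $b_-+b_+=1$. Comparing with (8) along record times gives $b_--b_+=\delta$. Thus $b_-=\theta$ and $b_+=1-\theta$. Writing out the two expectations with (6), and putting $\eta=\vartheta e^{H(t_1)}/(1-\vartheta)$, we get

$$
\frac1\theta-A(t_0)=\int_{t_0}^{t_1}e^{-H}a+\frac{2-A(t_1)}{\eta},\qquad
\frac1{1-\theta}-A(t_0)=\int_{t_0}^{t_1}e^{H}a+\{2-A(t_1)\}\eta .
$$

By (6) at $t_0$, the left sides are $\{1-F_0(t_0)\}/\theta$ and $\{1-F_1(t_0)\}/(1-\theta)$, and their product is $\{2-A(t_0)\}^2$.

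By the Cauchy–Schwarz inequality, the product of the right sides is at least $\{2-A(t_0)\}^2$. Equality requires $H$ to be constant on $(t_0,t_1)$. By continuity that constant is zero, which contradicts the definition of $t_0$. ∎

### A.3 Proof of Theorem 1

Parts (b) and (c) follow from Lemmas 1 and 2. For (a), suppose that $B_0,B_1,B_2$ are distinct solutions. By (c), all three pairs separate at the same time $t_0$, and so they share $\lambda$ and $\delta$. The argument has five steps.

1. We eliminate $q_0,q_1$ and obtain an identity that holds for both orders of $s$ and $t$.
2. We reduce this identity to two linear relations.
3. We deduce that the differences of the $B_k$ and the differences of the $\ell_k$ move on one analytic plane curve, and can meet only at its singular points.
4. We show that the origin is the only nearby singular point.
5. We show that the two paths meet away from the origin.

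Indices $k$ are taken modulo 3. Let $\mathbf 1=(1,1,1)^\top$, and let $\Pi$ be the plane orthogonal to it. Define paths $h$ and $\sigma$ in $\Pi$ by

$$
h_k=B_{k+1}-B_{k-1},\qquad \sigma_k=\ell_{k+1}-\ell_{k-1}.
$$

Define $J$ by $(Jx)_k=(x_{k+1}-x_{k-1})/\sqrt3$. It is skew-symmetric, annihilates $\mathbf 1$, and rotates $\Pi$ by a right angle. For $x\in\Pi$,

$$
\sum_k\tanh x_k=-\prod_k\tanh x_k,\qquad \sum_kx_k(Jx)_k^2=-3x_0x_1x_2. \tag{12}
$$

Now let $\omega(t)=\max_k\max_{[0,t]}|h_k|$. Choose $u_i\downarrow t_0$ with $u_i>t_0$ and $\max_k|h_k(u_i)|=\omega(u_i)$. After passing to a subsequence, $h(u_i)/|h(u_i)|$ converges to a unit vector $v$. Put $w=Jv$, so that $(v,w)$ is an orthonormal basis of $\Pi$.

**Step 1.** Every $x\in\mathbb R^3$ satisfies $\sum_ke^{\pm x_k}\sinh(x_{k+1}-x_{k-1})=0$. Taking $x_k=B_k(s)-\ell_k(t)$ and using (5), we obtain

$$
\sum_ka_k(s)r_k(t)\sinh\{h_k(s)-\sigma_k(t)\}=0,\qquad s\le t. \tag{13}
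$$

For fixed $t$, this is a linear condition on the vector $\big(a_k(s)\cosh h_k(s),\,a_k(s)\sinh h_k(s)\big)_k\in\mathbb R^6$. Let $V_t$ be the span of these vectors over $s\in[t_0,t]$.

The spaces $V_t$ are nested and finite-dimensional, so they are constant on some interval $(t_0,t_1]$. For $t$ in this interval, the condition holds on $V_t=V_{t_1}$. Hence (13) holds for **all** $s,t\in[t_0,t_1]$, the case $t=t_0$ following by continuity. We work on this interval and shrink it when needed.

**Step 2.** Put $\bar a=\frac13\sum_ka_k\cosh h_k$ and $\bar r=\frac13\sum_kr_k\cosh\sigma_k$, and define

$$
\xi_k=\frac{a_k\sinh h_k}{\bar a},\quad 1+\pi_k=\frac{a_k\cosh h_k}{\bar a},\qquad
\xi^*_k=\frac{r_k\sinh \sigma_k}{\bar r},\quad 1+\pi^*_k=\frac{r_k\cosh \sigma_k}{\bar r}.
$$

All four vectors vanish at $t_0$, and $\pi,\pi^*\in\Pi$. Setting $t=t_0$ or $s=t_0$ in (13) shows that $\xi,\xi^*\in\Pi$ too. So (13) reads

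$$
\xi(s)\cdot\pi^*(t)=\pi(s)\cdot\xi^*(t). \tag{14}
$$

The projection of $(B_0,B_1,B_2)^\top$ on $\Pi$ is $-Jh/\sqrt3$. With $\epsilon=\delta/\sqrt3$, (8) therefore gives

$$
(\xi,\pi,\xi^*,\pi^*)=(h,\ \epsilon Jh,\ \lambda h,\ -\lambda\epsilon Jh)+o(\omega). \tag{15}
$$

Set $t=u_i$ in (14), divide by $|h(u_i)|$ and take the limit. This gives $v\cdot\pi=-\epsilon\,w\cdot\xi$. Setting $s=u_i$ gives $v\cdot\pi^*=\epsilon\,w\cdot\xi^*$ in the same way. Hence there are scalar functions $y,y^*$ with

$$
\pi=\epsilon J\xi+yw,\qquad \pi^*=-\epsilon J\xi^*+y^*w .
$$

Substituting in (14) leaves

$$
y^*(t)\;w\cdot\xi(s)=y(s)\;w\cdot\xi^*(t). \tag{16}
$$

We claim that $w\cdot\xi$ is not identically zero. If it were, $\xi$ would always be parallel to $v$, and $\xi\cdot\pi=0$. Since $\tanh h_k=\xi_k/(1+\pi_k)$, the first identity in (12) would give

$$
\sum_k\xi_k\pi_k^2+\xi_0\xi_1\xi_2=O(\omega^4).
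$$

Along $u_i$, (15) and the second identity in (12) then give $(1-\delta^2)v_0v_1v_2=0$. So some $v_k=0$, and $h_k$ vanishes on $[t_0,t_1]$. This contradicts separation at $t_0$.

If $w\cdot\xi^*$ were identically zero, the same argument would make some $\sigma_k$ vanish on $[t_0,t_1]$. This contradicts (8) at the record times of $h_k$.

Therefore (16) yields a single constant $\kappa$ with $y=\kappa\,w\cdot\xi$ and $y^*=\kappa\,w\cdot\xi^*$. That is,

$$
\pi=M\xi,\qquad \pi^*=M^\top\xi^*,\qquad M=\epsilon J+\kappa ww^\top. \tag{17}
$$

**Step 3.** For $x$ near $0\in\mathbb R^3$, put $\Theta=\operatorname{diag}(\tanh x_k)$ and define

$$
\Phi(x)=\mathbf 1^\top(I-\Theta M)^{-1}\Theta\mathbf 1,\qquad \Gamma=\{x\in\Pi:\Phi(x)=0\}.
$$

At $x=h(s)$, (17) gives $\xi=\Theta(\mathbf 1+M\xi)$, so $\Phi(h(s))=\mathbf 1^\top\xi=0$. Transposition shows that $\Phi$ is unchanged when $M$ is replaced by $M^\top$. Hence $\Phi(\sigma(t))=0$ as well, and both paths lie on $\Gamma$.

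Suppose that $x=h(s)=\sigma(t)$ with $s\le t$. The differential of $(I-\Theta M)^{-1}\Theta$ is $(I-\Theta M)^{-1}\,d\Theta\,(I-M\Theta)^{-1}$. By (17),

$$
(I-M\Theta)^{-1}\mathbf 1=\mathbf 1+\pi(s),\qquad (I-M^\top\Theta)^{-1}\mathbf 1=\mathbf 1+\pi^*(t).
$$

Therefore

$$
\frac{\partial\Phi}{\partial x_k}(x)=\frac{\{1+\pi_k(s)\}\{1+\pi_k^*(t)\}}{\cosh^2x_k}=\frac{a_k(s)r_k(t)}{\bar a(s)\bar r(t)}.
$$

Because $h(s)=\sigma(t)$, the number $B_k(s)-\ell_k(t)$ does not depend on $k$. By (5), neither does $a_k(s)r_k(t)$. So the gradient is parallel to $\mathbf 1$. In other words, $x$ is a singular point of $\Gamma$: the gradient of $\Phi|_\Pi$ vanishes there.

**Step 4.** Write $x=x_\parallel v+x_\perp w\in\Pi$. Expanding the geometric series in $\Phi$ and using (12) gives

$$
\Phi(x)=\kappa x_\perp^2\Big(1+\kappa\sum_kw_k^2x_k\Big)-(1-\delta^2)x_0x_1x_2+O(|x|^4).
$$

There are three cases. Below, $c_1$ and $c_2$ denote nonzero constants.

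*(i) $\kappa=0$.* The leading cubic has three distinct real linear factors. Near the origin, $\Gamma$ consists of three smooth curves with distinct tangents.

*(ii) $\kappa\neq0$ and $v_0v_1v_2\ne0$.* The coefficients of $x_\perp^2$ and $x_\parallel^3$ are both nonzero, so $\Gamma$ has an ordinary cusp. It consists of two arcs, on which $x_\perp\sim\pm c_1|x|^{3/2}$.

*(iii) $\kappa\ne0$ and $v_j=0$ for some $j$.* Then $v_{j+1}=-v_{j-1}$ and $w_{j+1}=w_{j-1}$. If $x$ is parallel to $v$, so are $\Theta\mathbf 1$ and $\Theta Mv=\epsilon\Theta w$. Hence $\Phi(x)=0$ on the line $x_\perp=0$. Since $x_j=w_jx_\perp$, we can factor

$$
\Phi(x)=x_\perp\big\{\kappa x_\perp-c_2x_\parallel^2+O(|x_\perp||x|+|x|^3)\big\}.
$$

By the implicit function theorem, $\Gamma$ is the union of that line and a smooth curve on which $x_\perp\sim c_1|x|^2$.

In every case, $\Gamma$ is locally a finite union of arcs from the origin. The arcs are otherwise disjoint, each is continuously differentiable up to the origin, and the origin is the only singular point.

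**Step 5.** By (8), $\sigma(u_i)=\lambda h(u_i)+o(\omega(u_i))$. After passing to a subsequence, all $h(u_i)$ lie on one arc and all $\sigma(u_i)$ lie on one arc. Both arcs leave the origin in direction $v$. We show that they are the same arc.

In case (i), only one arc has this direction. In cases (ii) and (iii), put $\nu=3/2$ and $\nu=2$ respectively. The arcs with direction $v$ are distinguished by whether the limit of $x_\perp/|x|^\nu$ is positive, negative or zero. Also $\max_{[0,t]}|w\cdot h|=O(\omega^\nu)$, because $h$ lies on $\Gamma$. It follows that

$$
w\cdot\sigma=\lambda\,w\cdot h+o(\omega^\nu). \tag{18}
$$

To see this in case (ii), use the second formula in (9) for the pairs $(B_0,B_1)$ and $(B_0,B_2)$. It gives $w\cdot\sigma=\frac12(E_t^0+E_t^1)(w\cdot h)+O(\omega^2)$, with expectations taken under $B_0$. Then apply (10). In case (iii), $w\cdot x=x_j/w_j$ on $\Pi$, so (18) follows from (8) for the pair $(B_{j-1},B_{j+1})$.

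By (18), the limit of $x_\perp/|x|^\nu$ along $\sigma(u_i)$ is $\lambda^{1-\nu}$ times its limit along $h(u_i)$. So the two arcs coincide.

Pass to a subsequence on which $|h_k(u_i)|=\omega(u_i)$ for a fixed $k$. Then $v_k\ne0$, so $|x_k|$ is strictly increasing along the arc near the origin. By (8) and (9), for large $i$,

$$
0<|\sigma_k(u_i)|\le|h_k(u_i)|.
$$

Thus $\sigma(u_i)$ lies on the arc between the origin and $h(u_i)$. The continuous path $h$ travels within $\Gamma$ from the origin to $h(u_i)$, so $h(s)=\sigma(u_i)$ for some $s\le u_i$. By Step 3, $\sigma(u_i)$ is a nonzero singular point of $\Gamma$. This contradicts Step 4. ∎

### A.4 Proof of Theorem 2

**(a)** Under (4), replacing $B$ by $R-B$ interchanges $f_0$ and $f_1$. So $R-B$ is a solution. If it differs from $B$, apply Theorem 1(a). Otherwise $f_0=f_1$, so $\tau$ is critical and Theorem 1(b) applies.

**(b)** Use the notation of Section A.2. Put

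$$
g=r/\tilde r,\qquad d(s,t)=\tilde\ell(t)-\ell(t)-H(s),\qquad d_*(t)=d(t,t).
$$

Then $\tilde f_0=gf_0e^{d}$ and $\tilde f_1=gf_1e^{-d}$. The atoms transform in the same way, with $d_*$ in place of $d$. Define the analytic functions

$$
\psi=f_0e^{d/2}-f_1e^{-d/2},\qquad \psi_*=(1-F_0)e^{d_*/2}-(1-F_1)e^{-d_*/2}.
$$

Adding the two densities gives

$$
\tilde a(s)/g(t)-a(s)=2\,\psi(s,t)\sinh\{d(s,t)/2\}. \tag{19}
$$

All four probability measures have mass one, so

$$
\int_0^t\psi e^{\pm d/2}ds+\psi_*e^{\pm d_*/2}=\pm(1/g-1). \tag{20}
$$

Eliminating $\psi_*$ gives

$$
(1/g-1)\cosh(d_*/2)=\int_0^t\psi(s,t)\sinh\frac{H(t)-H(s)}2\,ds. \tag{21}
$$

Let $H$ vanish to order $k\ge1$ at zero. Since $F_z(t)=O(t)$, we have $d_*=O(t^{k+1})$. So $d$ vanishes to order exactly $k$ at $(0,0)$.

Suppose that $\psi\not\equiv0$, and let $m\ge0$ be its order of vanishing at $(0,0)$. By (21), $g-1=O(t^{m+k+1})$. By (19) at $s=t$, also $\tilde a-a=O(t^{m+k+1})$. The left side of (19) is therefore $O(t^{m+k+1})$ on the sector $0\le s\le t$. The right side has a nonzero leading homogeneous polynomial of degree $m+k$, which cannot vanish on a sector. This is a contradiction.

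Hence $\psi\equiv0$. Then $g\equiv1$ by (21), and $\psi_*\equiv0$ by (20). The equations $\psi=\psi_*=0$ are exactly (4), with $R=B+\tilde B$ and $\chi=e^{-\ell-\tilde\ell}$.

**(c)** Put $H=(B^+-B^-)/2$ and $\bar B=(B^++B^-)/2$, and hold both constant after $\tau$. Let $Z$ be a fair coin, let $W$ be an independent standard exponential variable, and let $C=2\tau$. Let $\mu(t)$ be the unique number such that

$$
\mathbb E\tanh\phi_t=0,\qquad \phi_t=H(W\wedge t)-\mu(t).
$$

Then $\mu(0)=0$. Since $\tanh$ is increasing, any Lipschitz constant of $H$ is also one for $\mu$. Define

$$
\mathbb P(T>t\mid Z,W)=\frac{\exp(-\Lambda t-\int_0^tD\,d\bar B)}{\cosh\phi_t}, \tag{22}
$$

and, for either choice of sign,

$$
\mathbb P(T_0>t\mid Z,W)=e^{-\Lambda t\pm\{H(t)-\mu(t)\}}\{1\pm(2Z-1)\tanh\phi_t\}. \tag{23}
$$

Apart from the term $-\Lambda t$, the logarithms of (22) and (23) are Lipschitz in $t$, uniformly in $(Z,W)$. So both are survival functions when $\Lambda$ is large. They agree when $Z=0$ and $t\le W$. Generating $T$ and $T_0$ from one uniform variable therefore respects consistency.

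Direct substitution verifies (1) with $B_D=B^\pm$ and $B_Z=\pm(H-2\mu)$. Averaging (23) over $W$ gives $T_0\perp Z$, and averaging it over $Z$ gives $T_0\perp W$. Consequently $\sum_z\mathbb P(W\le s\mid Z=z,T_0)=2\,\mathbb P(W\le s)$, and

$$
\mathbb E\{D(s)\mid Z,T_0\}=Z\{1-2\,\mathbb P(W\le s)\}+\mathbb P(W\le s\mid Z=0,T_0).
$$

This is Assumption 2. Assumptions 3 and 4 are immediate. The observed law is determined by (22), which does not depend on the sign. ∎

### A.5 Proof of Theorem 3

**(a)** Put $A_B(s,t)=\int_0^s(f_0+f_1)(u,t)\,du$, and define $Q$ from $A_B$ as $\hat Q$ is defined from $\hat A_B$. By Assumption 3, $A_B$ is the population version of $\hat A_B$. Also $Q(B)=0$ exactly when $B$ is a solution.

Let $e_n$ be the largest difference between empirical and true probabilities over the events $\{Z=z,X>t,W\le u\}$, allowing $u=\infty$. These events form a Vapnik–Chervonenkis class. Hence $\mathbb Ee_n\le K_0/\sqrt n$ for a universal constant $K_0$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). For $g=e^{\pm B}$,

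$$
\begin{aligned}
g(W\wedge t)&=g(t)-\int_0^t\mathbb 1(W\le u)g'(u)\,du,\\
\mathbb 1(W\le s)g(W\wedge t)&=\mathbb 1(W\le s)g(s)-\int_0^s\mathbb 1(W\le u)g'(u)\,du .
\end{aligned}
$$

So each numerator and denominator in $\hat A_B$ has error at most $(1+L\tau)e^{L\tau}e_n$. The ratios lie in $[0,1]$, and the population denominators are at least $c^3e^{-L\tau}$. By Markov's inequality there is $K=K(\alpha,L,c,\tau)$ such that $\sup_{\mathbb B}|\hat Q-Q|\le K/\sqrt n$ with probability at least $1-\alpha$. On this event,

$$
B_D\in\mathcal C_n\subseteq\{B\in\mathbb B:Q(B)\le2K/\sqrt n\}.
$$

Let $\rho_n$ be the supremum, over $\mathcal P$ and over triples of curves in the last set, of the smallest pairwise distance in the triple. Suppose that $\rho_n\not\to0$. By the Arzelà–Ascoli theorem, there is a subsequence along which $p_z$, $q_z$ and three separated curves converge uniformly. The limiting $p_z,q_z$ have the properties in Assumption 4, and $Q$ is continuous under this convergence. The limit thus has three solutions, contradicting Theorem 1. So $\rho_n\to0$.

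If $\|\hat B_2-\hat B_1\|_\infty\le\rho_n$, then all of $\mathcal C_n$ is within $\rho_n$ of $\hat B_1$. Otherwise, a point of $\mathcal C_n$ farther than $\rho_n$ from both estimates would contradict the definition of $\rho_n$.

**(b)** For $B(t)=\beta t$ and small $s>0$, put $G(\beta)=A_B(s,2s)-A_B(s,s)$. Let $t\in\{s,2s\}$. The measure defining $E_t^z$ is an exponential family in $\beta$, with statistic $V(u)=(2z-1)(u-t)$. The second derivative in $\beta$ of the mass of $[0,s)$ is therefore

$$
\operatorname{cov}\{\mathbb 1_{[0,s)},(V-E_t^zV)^2\}.
$$

Uniformly over $\mathcal P$ and $|\beta|\le L$, we have $f_z(u,t)=q_z(0,0)+O(s)$, $E_t^zV=O(s^2)$ and $\operatorname{var}V=O(s^3)$. The covariance is thus $q_z(0,0)\int_0^s(t-u)^2du+O(s^4)$, and

$$
G''(\beta)=2\{q_0(0,0)+q_1(0,0)\}s^3+O(s^4).
$$

Fix $s$, depending only on $(L,c,\tau)$, so that $G''\ge cs^3$. Suppose that $|G|\le2K/\sqrt n$ at three points with pairwise distances at least $\rho$. Their second divided difference is at least $cs^3/2$ and at most $4K/(\rho^2\sqrt n)$. So $\rho=O(n^{-1/4})$. Since $|G|\le Q$, the claim follows.

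**(c)** Use the construction (22)–(23) with $B^\pm(t)=\pm\gamma t$ and $\Lambda=1$. For small $\gamma\ge0$, both models belong to $\mathcal P$. They have effects $\beta_D=\pm\gamma$ and a common observed law $P_\gamma$.

Given $(Z,W)$, the hazard of $T$ is $1+\partial_t\log\cosh\phi_t=1+O(\gamma^2)$ on $[0,\tau]$, and it equals one afterward. The Kullback–Leibler divergence of $P_\gamma$ from $P_0$ is therefore $O(\gamma^4)$. Take $\gamma=2bn^{-1/4}$ with $b$ small. By Pinsker's inequality, the $n$-fold products are within $1/4$ in total variation.

Two estimates must miss at least one of $-\gamma,0,\gamma$ by $\gamma/2$ or more. Under $P_\gamma$, the three probabilities of a miss therefore sum to at least one. Evaluating the probability of missing $0$ under $P_0$ instead lowers the sum by at most $1/4$. So one of the three models has error probability at least $1/4$. ∎
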